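# Minimax prediction under latent factor regression: arbitrary structure on the loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax prediction risk in Gaussian latent factor regression under general structural assumptions on the loadings. The main result covers every parameter class that is closed under conditioning on factors, with noise of unknown covariance and factors of unequal strength. Up to absolute constants in the risk and in the sample size, the answer is the risk of the best linear predictor with one change: the strength $\|a\|^2$ of a loading vector is replaced by the exponent at which it can be *detected*. The optimal predictor does not estimate the loadings, and it adapts to exponentially many structures at once. Applications include the minimax rates for sparse loadings and for Essential Regression, and a single predictor that matches every predictor invariant under signed permutations of the features on one-factor models with white noise. For white noise and a bounded number of factors, we also characterize the minimax risk of an arbitrary class of loading matrices.

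## 1 Introduction

Suppose that a response $Y\in\mathbb R$ and features $X\in\mathbb R^p$ are driven by an unobserved vector $Z\in\mathbb R^K$:

$$
Y=Z^\top\beta+\varepsilon,\qquad X=AZ+W. \tag{1}
$$

Here $Z,W,\varepsilon$ are independent and centered. We normalize so that $\operatorname{Cov}(Z)=I_K$ and $\Sigma_W=\operatorname{Cov}(W)\preceq I_p$. Given $n$ independent copies of $(X,Y)$, the task is to predict a new response $Y_*$ from $X_*$. Risk is measured in excess of $\sigma^2=\mathbb E\varepsilon^2$.

Bing, Bunea, Strimas-Mackey and Wegkamp (2021) proved excess risk bounds of the form

$$
(K+\log n)\frac{\sigma^2}{n}+\delta\,\beta^\top(A^\top A)^{-1}\beta. \tag{2}
$$

Principal Component Regression (PCR) attains $\delta=1+p/n$. A predictor tailored to Essential Regression, in which $A$ describes overlapping clusters of features, attains $\delta=1+s\log(p\vee n)/n$, where $s$ is a sparsity index. Their lower benchmark corresponds to $\delta=1$. These bounds leave open the question behind the comparison: *how much does a given assumption on $A$ help in predicting $Y$?*

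The answer is governed by one functional. For a bounded set $\mathcal S\subset\mathbb R^p$ and $t>0$, let

$$
\Lambda_t(\mathcal S)=\inf_\nu\ \frac1t\log\iint e^{t\langle a,a'\rangle}\,\nu(da)\,\nu(da'), \tag{3}
$$

where $\nu$ ranges over finitely supported probability measures on $\mathcal S$. We call it the *detectable strength* of $\mathcal S$. The integral is the second moment of the likelihood ratio for testing $a=0$ against $a\sim\nu$ from $t$ noisy copies of $a$ (Ingster and Suslina, 2003).

Consider, for example, all models with at most $K$ factors, $\|\beta\|\le r$, and $Av\in\mathcal S$ for every unit vector $v$, where $\mathcal S$ is any symmetric set. We show that the optimal replacement for the second term of (2) is

$$
\frac{r^2}{1+\Lambda_n(\mathcal S)}.
$$

This can vanish when the loadings cannot be estimated consistently.

### 1.1 Contributions and organization

**1. The minimax risk of every hereditary class.** Section 2 contains a lower bound for all predictors, a master upper bound, and the resulting characterization, Theorem 3. The constants are absolute and there are no logarithmic losses. We assume nothing about $p$, eigengaps or the effective rank of $\Sigma_W$.

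**2. An optimal predictor.** Section 3 extends PCR from the Euclidean ball to the convex hull of a dictionary of directions. It then builds a suitable dictionary from the gradients of a test statistic.

**3. Sparse loadings and Essential Regression.** Section 4 derives the minimax rates in Table 1.

**4. Model-agnostic against model-tailored prediction.** Section 5 gives one predictor that, in the one-factor model with white noise, is as good as any method tailored to a structure invariant under signed permutations.

**5. Arbitrary classes.** Section 6 removes heredity under white noise, at the price of a factor $K$ in the sample size.

| Class | Second term of (2) | Minimax replacement |
|---|---|---|
| $\lambda_{\min}(A_T^\top A_T)\ge\lambda$ on an unknown set $T$ of $s$ rows | $(1+\frac pn)\frac{r^2}{\lambda}$ | $\frac{r^2}{1+\psi_n(s,\lambda)}$ |
| Essential Regression, $\lambda_{\min}(A^\top A)\ge\lambda$ | $(1+\frac{s\log(p\vee n)}n)\frac{r^2}{\lambda}$ | $\frac{r^2}{1+\psi_n(s,\lambda)}$ |
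| $s$ nonzero rows, $\beta^\top(A^\top A)^{-1}\beta\le\tau$ | $(1+\frac pn)\tau$ | $\{1+\frac sn\log(1+\frac{\sqrt{np}}s)\}\tau$ |

*Table 1: Rates from Section 4, with $\psi_n$ defined in (9). The variance term $K\sigma^2/n$ is omitted.*

The results are information-theoretic: our predictors take exponential time. We also assume Gaussian data and a known upper bound on $\|\Sigma_W\|_{\rm op}$, whereas (2) holds for sub-Gaussian data. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $x_+=x\vee0$. The letter $v$ always denotes a unit vector. The arrays $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W,\boldsymbol\varepsilon$ have one row per observation. The standard normal density and distribution function are $\varphi$ and $\Phi$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute. In each statement, $c_0$ is a sufficiently small absolute constant.

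## 2 Bounding the minimax risk

### 2.1 Preliminaries

Throughout, $Z\sim N(0,I)$, $\varepsilon\sim N(0,\sigma^2)$ and $W\sim N(0,\Sigma_W)$, with $\Sigma_W\preceq I_p$ unknown. The linear predictor $X_*^\top\alpha$ has risk

$$
\mathcal R(\alpha)=\sigma^2+\|\beta-A^\top\alpha\|^2+\alpha^\top\Sigma_W\alpha. \tag{4}
$$

**Definition 1.** Fix $K\ge1$ and $\rho\ge1$. A *class* $\Theta$ is a set of pairs $(A,\beta)\in\mathbb R^{p\times k}\times\mathbb R^k$, $1\le k\le K$, with $\|A\|_{\rm op}\le\rho$ and $\sup\|\beta\|<\infty$. It is *hereditary* if $(Av,b)\in\Theta$ whenever $(A,\beta)\in\Theta$ and $0<b\le\langle\beta,v\rangle$.

Conditioning on the component of $Z$ orthogonal to $v$ leaves the one-factor model $(Av,\langle\beta,v\rangle)$. Heredity says that the class contains this model, and also those with a weaker response. Row sparsity, smoothness and subspace constraints, lower bounds on factor strength, and upper bounds on $\beta^\top(A^\top A)^{-1}\beta$ all define hereditary classes. So do their unions and intersections.

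The minimax excess risk is

$$
\mathcal M_n(\Theta)=\inf_{\widehat Y}\ \sup_{(A,\beta)\in\Theta,\ \Sigma_W\preceq I_p}\mathbb E(\widehat Y-Y_*)^2-\sigma^2,
$$

where $\widehat Y$ is any, possibly randomized, function of $(\mathbf X,\mathbf Y,X_*)$.

By Jensen's inequality, $\Lambda_t(\mathcal S)$ is nonnegative and nondecreasing in $t$. Point masses give $\Lambda_t(\mathcal S)\le\|a\|^2$ for every $a\in\mathcal S$. We set $\Lambda_t(\varnothing)=\infty$.

### 2.2 A benchmark for all predictors

When $\Sigma_W=I_p$, the best linear predictor has excess risk

$$
\beta^\top(I+A^\top A)^{-1}\beta=\sup_v\frac{\langle\beta,v\rangle_+^2}{1+\|Av\|^2}. \tag{5}
$$

This benchmark ignores the cost of learning $A$ and $\beta$. The following one includes it.

**Theorem 1.** *Let $\Sigma_W=I_p$. The following hold for every predictor, even one that observes $\mathbf Z$.*

*(a) Over the one-factor models $\{(a,b):a\in\mathcal S\}$, the worst excess risk is at least $cb^2/(1+\Lambda_{6n}(\mathcal S))$.*

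*(b) For fixed $A\in\mathbb R^{p\times K}$, the worst excess risk over $\|\beta\|\le r$ is at least $c\min(r^2,K\sigma^2/n)$.*

### 2.3 Upper bound and minimax rate

The master theorem attains (5) with $\|Av\|^2$ replaced by a detectable strength.

**Theorem 2.** *Let $\mathcal S_1,\dots,\mathcal S_M$ be nonempty subsets of $\{a:\|a\|\le\rho\}$, with $M\le e^{n/10}$. Put*

$$
\Lambda(a)=\max\{\Lambda_{n/400}(\mathcal S_l):a\in\mathcal S_l\},\qquad\max\varnothing=0.
$$

*There is a randomized estimator $\widehat\alpha$, built only from the data and these sets, with the following property. For all $A\in\mathbb R^{p\times K}$ with $\|A\|_{\rm op}\le\rho$ and $K\log(e\rho)\le c_0n$, and all $\beta$, $\sigma$ and $\Sigma_W\preceq I_p$,*

$$
\mathbb E\,\mathcal R(\widehat\alpha)-\sigma^2\lesssim\frac{K\sigma^2}n+\sup_v\frac{\langle\beta,v\rangle_+^2}{1+\Lambda(Av)}. \tag{6}
$$

For a class $\Theta$, define

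$$
\mathcal S(b)=\{Av:(A,\beta)\in\Theta,\ \langle\beta,v\rangle\ge b\},\qquad
\omega_t(\Theta)=\sup_{b>0}\frac{b^2}{1+\Lambda_t(\mathcal S(b))}.
$$

**Theorem 3 (Minimax risk).** *If $K\log(e\rho)\le c_0n$, then every hereditary class satisfies*

$$
c\,\omega_{6n}(\Theta)\ \le\ \mathcal M_n(\Theta)\ \le\ C\Big\{\frac{K\sigma^2}n+\omega_{n/400}(\Theta)\Big\}.
$$

*The upper bound holds without heredity. The term $cK\sigma^2/n$ can be added to the lower bound if, for some $A\in\mathbb R^{p\times K}$, the class contains every $(A,\beta)$ with $\|\beta\|^2\le K\sigma^2/n$.*

**Remark 1.**

1. The modulus $\omega_n$ can fall exponentially fast over a range of $n$, as Section 4 shows. The constants in the sample size therefore cannot in general be moved outside $\omega$. The theorem determines, up to absolute constants, how many observations are needed to reach a given order of risk.
2. The lower bound allows $\mathbf Z$ to be observed. Seeing the factors in the training sample thus improves the term $\omega_n$ by at most these constants.

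## 3 Principal Component Regression over a dictionary

### 3.1 The predictor and its risk

Let $\mathcal F$ be a finite subset of the unit ball of $\mathbb R^p$. Define

$$
|\alpha|_{\mathcal F}=\inf\Big\{\sum_{w\in\mathcal F}|c_w|:\alpha=\sum_{w\in\mathcal F}c_ww\Big\},\qquad
\kappa=1+\sqrt{2+2n^{-1}\log|\mathcal F|}.
$$

Using $\mathbf X$ alone, choose an orthogonal projection $P$ on $\mathbb R^n$ of least rank such that

$$
\max_{w\in\mathcal F}\|(I-P)\mathbf Xw\|\le\kappa\sqrt n.
$$

With the unit ball in place of $\mathcal F$, this is the elbow rule for the number of principal components. Then set

$$
\widehat\alpha_{\mathcal F}\in\arg\min_\alpha\ \|P(\mathbf Y-\mathbf X\alpha)\|+\kappa\sqrt n\,|\alpha|_{\mathcal F}.
$$

The unsquared loss is borrowed from the square-root Lasso of Belloni, Chernozhukov and Wang (2011). Write $h(v)=\max_{w\in\mathcal F}|\langle w,Av\rangle|$.

**Proposition 4.** *If $\|A\|_{\rm op}\le\rho$ and $K\log(e\rho)\le c_0n$, then*

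$$
\begin{aligned}
\mathbb E\,\mathcal R(\widehat\alpha_{\mathcal F})-\sigma^2
&\lesssim\frac{K\sigma^2}n+\kappa^2\inf_\alpha\big(\|\beta-A^\top\alpha\|+|\alpha|_{\mathcal F}\big)^2\\
&=\frac{K\sigma^2}n+\kappa^2\sup_v\frac{\langle\beta,v\rangle_+^2}{1\vee h(v)^2}.
\end{aligned}\tag{7}
$$

**Remark 2.** A $1/2$-net of the sphere gives $\kappa^2\lesssim1+p/n$ and $h(v)\ge\|Av\|/2$, which recovers the PCR rate in (2). A dictionary of size $e^{Cn}$ has $\kappa\lesssim1$, so its size costs only a constant. Its elements need to correlate with the loadings, but need not be close to them.

### 3.2 Construction of the dictionary

Take four independent blocks $\mathbf X^{(1)},\dots,\mathbf X^{(4)}$ of $N$ unlabeled observations, and put $m=N/64$.

1. For each $\mathcal S_l$, let $F_l:\mathbb R^{2p}\to\mathbb R$ be the $1$-Lipschitz test statistic of Lemma 13. It separates noisy versions of $(2\sqrt m\,a,0)$, $a\in\mathcal S_l$, from pure noise, whatever $\Sigma_W$ is.
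2. Draw a set $\mathcal U$ of $\lceil e^{3N}\rceil$ independent uniform unit vectors in $\mathbb R^N$.
3. For $u\in\mathcal U^4$, let $x_j=\mathbf X^{(j)\top}u_j$, $y=(x_1,x_2)$ and $y'=(x_3,x_4)$. Let $w_{l,u}$ consist of the first $p$ coordinates of $L_{F_l}(y,y')$, where

$$
L_F(y,y')=\int_0^{\pi/2}\cos\theta\ \nabla F(y\sin\theta+y'\cos\theta)\,d\theta. \tag{8}
$$

The dictionary $\mathcal F=\{w_{l,u}\}$ lies in the unit ball. Step 2 stands in for the unobserved factors: for each $v$, some $u$ makes $x_1$ nearly a noisy copy of $2\sqrt m\,Av$, and $x_2,x_3,x_4$ nearly pure noise. Step 3 turns the evidence found by the test into a linear direction.

**Proposition 5.** *If $M\le e^N$, $\|A\|_{\rm op}\le\rho$ and $K\log(e\rho)\le c_0N$, then $|\mathcal F|\le e^{17N}$. With probability at least $1-Ce^{-N/32}$,*

$$
h(v)\ge\sqrt{\Lambda_m(\mathcal S_l)/8}-C\qquad\text{for all }l,v\text{ with }Av\in\mathcal S_l.
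$$

The predictor of Theorem 2 is $\widehat\alpha_{\mathcal F}$, fitted on a fifth block.

### 3.3 Existing results

For unstructured loadings, improvements on the factor $1+p/n$ are known, and we do not claim that case as new. Dicker and Foster (2013) and Zhao (2026) correct the bias of PCR. Bing and Wegkamp (2023) prove minimax bounds for classification. Dang, Patil and Rinaldo (2026) obtain minimax prediction rates under isotropic noise with $p\asymp n$, for classes invariant under all rotations of the features.

For structured loadings, Bair et al. (2006) and Giglio, Xiu and Zhang (2023) analyze supervised versions of PCA. Bing, Bunea and Wegkamp (2022) study minimax estimation of $\beta$ in Essential Regression. Fan and Liao (2022) observed that weights merely correlated with the loadings suffice to extract factors. We are not aware of an earlier characterization of the prediction risk for general structures.

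Detection and classification have been linked for particular classes: sparse vectors by Ingster, Pouet and Tsybakov (2009), ellipsoids by Gerber and Polyanskiy (2024), and $\ell_p$ bodies by Jia and Polyanskiy (2025). There the variable that generates the signal is observed in training, and there are no nuisance factors.

For detection itself, see Abdalla, Paouris and Vershynin (2026). Theorem 2 of the preprint arXiv:2612.47594 gives a converse to the second moment bound for general sets in white noise. Our argument needs a Lipschitz statistic that works for every unknown covariance, so Lemma 13 is proved directly.

## 4 Analysis of structured factor regression models

We write $\mathcal M_n\approx g(n)$ if $c\,g(Cn)\le\mathcal M_n\le C\,g(cn)$. For an integer $1\le s\le p$, let

$$
\psi_t(s,\lambda)=\frac st\log\Big\{1+\frac sp\big(e^{t\lambda/s}-1\big)^2\Big\}. \tag{9}
$$

**Lemma 6.** *If every $a\in\mathcal S$ has $s$ coordinates whose squares sum to at least $\lambda$, then $\Lambda_t(\mathcal S)\ge\frac18\psi_{t/4}(s,\lambda)$. If $\mathcal S$ contains all vectors with $s$ entries $\pm\sqrt{\lambda/s}$ and the rest zero, then $\Lambda_t(\mathcal S)\le\psi_t(s,\lambda)$.*

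### 4.1 Factors carried by an unknown subset of features

Let $\Theta(s,\lambda)$ consist of all pairs in Definition 1 with $\|\beta\|\le r$ and $A_T^\top A_T\succeq\lambda I$ for some set $T$ of $s$ rows. The other rows need not vanish.

**Corollary 7.** *Suppose $K\le s$, $\lambda\le\rho^2$, $K\sigma^2/n\le r^2$ and $K\log(e\rho)\le c_0n$. Then*

$$
\mathcal M_n(\Theta(s,\lambda))\approx\frac{K\sigma^2}n+\frac{r^2}{1+\psi_n(s,\lambda)}. \tag{10}
$$

The next result identifies the best possible $\delta$ in (2).

**Corollary 8.** *Let $\Theta$ consist of all pairs in Definition 1 for which $A$ has at most $s$ nonzero rows and $\beta\beta^\top\preceq\tau A^\top A$. Put*

$$
\delta_n=1+\frac sn\log\Big(1+\frac{\sqrt{np}}s\Big).
$$

*If $K\le s$, $\rho^2\ge\delta_n\vee K\sigma^2/(n\tau)$ and $K\log(e\rho)\le c_0n$, then $\mathcal M_n(\Theta)\asymp K\sigma^2/n+\delta_n\tau$.*

### 4.2 Prediction under Essential Regression

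A row of $A\in\mathbb R^{p\times K}$ is *pure* for factor $k$ if it equals $\pm e_k^\top$. Let $A_J$ collect the other rows, which may be zero. Define $\Theta_{\rm ER}(s,\lambda)$ by the following conditions:

- every row has $\ell_1$ norm at most one, and every factor has at least two pure rows;
- $A_J$ has at most $s$ nonzero entries;
- $A^\top A\succeq\lambda I_K$ and $\|\beta\|\le r$.

This class is not hereditary, but the bounds still match.

**Corollary 9.** *Let $\lambda\ge2$ be an integer. Suppose $K\lambda\le s\le p/4$, $K\sigma^2/n\le r^2$ and $K\log(ep)\le c_0n$. Then $\mathcal M_n(\Theta_{\rm ER}(s,\lambda))$ has the rate (10).*

The proof shows that the rate is unchanged if $\Sigma_W$ must be diagonal, or if $\operatorname{Cov}(Z)$ is unknown with eigenvalues between two positive constants.

### 4.3 Comparison of the rates

The rate (10) has three regimes.

- If $\lambda\le s/n$, then $\psi_n\asymp n\lambda^2/p$. The structure gives no advantage over the case $s=p$.
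- If $1\le n\lambda/s\le\frac12\log(ep/s)$, then $\psi_n\asymp s^2e^{2n\lambda/s}/(np)$. The advantage grows exponentially in $n$.
- If $\lambda\ge(s/n)\log(ep/s)$, then $\psi_n\asymp\lambda$. The risk is of the same order as if $A$ were known.

The Essential Regression bound in Table 1 improves on the zero predictor only in the last regime, where its term $s\log(p\vee n)/n$ can be removed altogether. At the other end, if $1+\sqrt{p/n}\ll\lambda\ll s/n$, the second term of (10) is $o(r^2)$. Yet loadings of size $\sqrt{\lambda/s}$ lie below the sampling error $n^{-1/2}$, even when their support and $\mathbf Z$ are known.

## 5 Adaptation to unknown structure

Let $\mathcal O(a)$ be the orbit of $a$ under signed permutations of its coordinates. Call a predictor *invariant* if its distribution is unchanged when the same signed permutation is applied to all feature vectors. Examples are PCR, minimum-norm interpolation, ridge, the Lasso, partial least squares and supervised PCA. Their tuning parameters may be chosen with knowledge of $\mathcal O(a)$.

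**Corollary 10.** *There is a predictor, depending only on $(n,p,\rho)$, such that*

$$
\mathbb E\,\mathcal R(\widehat\alpha)-\sigma^2\lesssim\frac{K\sigma^2}n+\sup_v\frac{\langle\beta,v\rangle_+^2}{1+\Lambda_{n/1600}(\mathcal O(Av))}
$$

*whenever $\|A\|_{\rm op}\le\rho$ and $K\log(e\rho)+\log^2(ep\rho)\le c_0n$. Conversely, at each one-factor model $(a,b)$ with $\Sigma_W=I_p$, every invariant predictor has excess risk at least $cb^2/(1+\Lambda_{6n}(\mathcal O(a)))$.*

In the one-factor model, therefore, knowing the entire list of absolute loadings is worth at most constant factors in risk and sample size, and an additive $\sigma^2/n$.

## 6 Arbitrary classes of loading matrices

Without heredity, one factor may reveal the loadings of another, as when a strong and a weak factor share a sign pattern. The relevant quantity must then involve all columns jointly.

Let $\mathcal A$ be any nonempty set of $p\times K$ matrices of operator norm at most $\rho$, and let $\Theta=\mathcal A\times\{\|\beta\|\le r\}$. We may close $\mathcal A$ under right multiplication by orthogonal matrices, since this adds no distributions. With $G$ a standard Gaussian matrix, define

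$$
q_t(\mathcal A)=\inf_\nu\ \mathbb E\big\|\mathbb E[Ae_1\mid\sqrt t\,A+G]\big\|^2,
$$

where $A\sim\nu$ and $\nu$ is finitely supported on $\mathcal A$. Let $\mathcal M_n^0$ be the minimax excess risk when $\Sigma_W=I_p$.

**Theorem 11.** *If $K^2\log(e\rho)\le c_0n$ and $K\sigma^2/n\le r^2$, then*

$$
\frac{K\sigma^2}n+\frac{r^2}{1+q_{7n}(\mathcal A)}
\ \lesssim\ \mathcal M_n^0(\Theta)\ \lesssim\
\frac{K\sigma^2}n+\frac{r^2}{1+q_{n/(128K)}(\mathcal A)}.
$$

For bounded $K$, this determines the rate of every class of loadings. We do not know whether the factor $K$ in the sample size is necessary.

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

*Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. *JASA* 101.

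Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso. *Biometrika* 98.

Bing, X., Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2021). Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. *JMLR* 22. arXiv:2007.10050.

Bing, X., Bunea, F. and Wegkamp, M. (2022). Inference in latent factor regression with clusterable features. *Bernoulli* 28.

Bing, X. and Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. *Ann. Statist.* 51.

Dang, H., Patil, P. and Rinaldo, A. (2026). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

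Dicker, L. and Foster, D. (2013). One-shot learning and big data with n = 2. *NeurIPS*.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *JASA* 117.

Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory* 70.

Giglio, S., Xiu, D. and Zhang, D. (2023). Prediction when factors are weak. Working paper.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Ingster, Y., Pouet, C. and Tsybakov, A. (2009). Classification of sparse high-dimensional vectors. *Phil. Trans. R. Soc. A* 367.

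Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Payaró, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* 55.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Zhao, P. (2026). De-floored principal component regression. arXiv:2607.16638.

# Appendix

Appendix A follows the order of the paper. The standard facts (F1)–(F4) and Lemma 16 are in Appendix B.

## A Main proofs

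### A.1 Proofs for Section 2

**Lemma 12.** *Let $a\in\mathbb R^p$ take finitely many values, and let $\mathcal D$ be any side information. Let $Z\sim N(0,1)$ and $W\sim N(0,I_p)$ be independent of each other and of $(a,\mathcal D)$. Put $q=\mathbb E\|\mathbb E[a\mid\mathcal D,a+W]\|^2$. Every function $\widehat Z$ of $(\mathcal D,aZ+W)$ satisfies $\mathbb E(\widehat Z-Z)^2\ge c/(1+q)$.*

*Proof.* For fixed $z$, let $p_z$ be the density of $x=za+W$ given $\mathcal D$. Let $\bar a(x)$ and $S(x)$ be the posterior mean and covariance of $a$. Differentiation gives

$$
\partial_zp_z=-\operatorname{div}(\bar a\,p_z),\qquad
\nabla\bar a=zS,\qquad
-\nabla^2\log p_z=I-z^2S\preceq I.
$$

For a vector field $V$ that is bounded together with its derivatives, two integrations by parts give

$$
\int\frac{\{\operatorname{div}(Vp_z)\}^2}{p_z}
=\int\big\{\operatorname{tr}[(\nabla V)^2]-V^\top(\nabla^2\log p_z)V\big\}p_z.
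$$

Put $Q(t)=\mathbb E\|\mathbb E[a\mid\mathcal D,\sqrt t\,a+W]\|^2$. Taking $V=\bar a$ and using (F3) conditionally on $\mathcal D$, the Fisher information for $z$ satisfies

$$
\mathcal I(z)\le z^2\,\mathbb E\|S\|_F^2+\mathbb E\|\bar a\|^2=z^2Q'(z^2)+Q(z^2).
$$

Since $Q$ is nondecreasing, the average of $\mathcal I$ under the density $\cos^2(\pi z/2)$ on $[-1,1]$ is at most

$$
\int_0^12zQ'(z^2)\,dz+Q(1)\le2q.
$$

This density is at most $\varphi(z)/\varphi(1)$. Hence (F4) gives $\mathbb E(\widehat Z-Z)^2\ge\varphi(1)/(\pi^2+2q)$. ∎

**Proof of Theorem 1.** (a) Draw $a\sim\nu$, and let $Q$ and $\mathcal K$ be as in (F3). Since $Q$ is nondecreasing, and by Jensen's inequality,

$$
\frac{3n}2Q(3n)\le\mathcal K(6n)\le\log\iint e^{6n\langle a,a'\rangle}\,d\nu\,d\nu. \tag{11}
$$

Condition on $\mathbf Z$, assuming $\|\mathbf Z\|^2\le2n$. This event has probability at least $1/2$. The responses are then independent of $(a,\mathbf X)$. By sufficiency, observing $\mathbf X$ and $a+W$ amounts to observing $\sqrt t\,a+N(0,I_p)$ with $t=\|\mathbf Z\|^2+1\le3n$.

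Lemma 12 therefore applies with $\mathcal D=(\mathbf X,\mathbf Y)$ and $q\le Q(3n)$. The excess risk is $\mathbb E(\widehat Y-bZ_*)^2$, so its average over $\nu$ is at least $cb^2/(1+Q(3n))$. Use (11) and optimize over $\nu$.

(b) Set $\widehat\beta=\mathbb E[\widehat YZ_*\mid\mathbf X,\mathbf Y,\mathbf Z]$. This is an estimator, because the law of $(X_*,Z_*)$ does not involve $\beta$. By Bessel's inequality, the excess risk is at least $\mathbb E\|\widehat\beta-\beta\|^2$. Each coordinate of $\beta$ has Fisher information $n/\sigma^2$. Apply (F4) coordinatewise, with independent priors of half-width $r/\sqrt K$, to get the bound $K/(n/\sigma^2+\pi^2K/r^2)$. ∎

**Proof of Theorem 2.** Take $N=\lfloor n/5\rfloor$, so that $m\ge n/400$ and $M\le e^N$. Build $\mathcal F$ from four blocks. Conditionally on $\mathcal F$, apply Proposition 4 to the fifth block, where $\kappa\le7$.

On the event of Proposition 5, we have $1\vee h(v)^2\gtrsim1+\Lambda(Av)$ for all $v$. The complement has probability at most $Ce^{-N/32}\le C\rho^{-2}$, and there the supremum in (7) is at most $\|\beta\|^2$. Finally, $\Lambda(Av)\le\rho^2$, so $\|\beta\|^2/(2\rho^2)$ is at most the supremum in (6). ∎

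**Proof of Theorem 3.** A hereditary class contains $\{(a,b):a\in\mathcal S(b)\}$ for each $b$. Both lower bounds thus follow from Theorem 1.

For the upper bound, assume $r=\sup_\Theta\|\beta\|>0$. Apply Theorem 2 to the sets $\mathcal S(b_l)$, where $b_l=r2^{-l}$ and $1\le l\le1+\lceil\log_2\rho\rceil$. If $b_l\le\langle\beta,v\rangle\le2b_l$ for some $l$, the ratio in (6) is at most $4\omega_{n/400}$. Otherwise it is at most $r^2/(4\rho^2)$. This is at most $\omega_{n/400}$, because $\Lambda_t(\mathcal S(b))\le\rho^2$ for every $b<r$. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 4.** Let $\mathcal E$ be the event that the singular values of $\mathbf Z$ lie in $[\sqrt n/2,2\sqrt n]$ and $\max_{w\in\mathcal F}\|\mathbf Ww\|\le\kappa\sqrt n$. By (F1), (F2) and a union bound, $\mathbb P(\mathcal E^c)\le3e^{-n/32}$.

On $\mathcal E$, the projection onto the columns of $\mathbf Z$ is feasible, so $\operatorname{rank}P\le K$. Also, for every $\alpha$,

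$$
\|\mathbf W\alpha\|\le\kappa\sqrt n\,|\alpha|_{\mathcal F},\qquad
\|(I-P)\mathbf ZA^\top\alpha\|\le2\kappa\sqrt n\,|\alpha|_{\mathcal F}. \tag{12}
$$

Write $\widehat\alpha=\widehat\alpha_{\mathcal F}$, let $\mathcal J$ be the objective it minimizes, and put $d(\alpha)=\beta-A^\top\alpha$. Then $\mathbf Y-\mathbf X\alpha=\mathbf Zd(\alpha)+\boldsymbol\varepsilon-\mathbf W\alpha$. For any fixed $\alpha$,

$$
\mathcal J(\widehat\alpha)\le\mathcal J(\alpha)\le T:=2\sqrt n\,\|d(\alpha)\|+\|P\boldsymbol\varepsilon\|+2\kappa\sqrt n\,|\alpha|_{\mathcal F}.
$$

Hence $\kappa\sqrt n\,|\widehat\alpha|_{\mathcal F}\le T$ and $\|P\mathbf Zd(\widehat\alpha)\|\le\mathcal J(\widehat\alpha)+\|P\boldsymbol\varepsilon\|\le2T$. By (12),

$$
\|(I-P)\mathbf Zd(\widehat\alpha)\|\le\|\mathbf Zd(\alpha)\|+2\kappa\sqrt n\,(|\alpha|_{\mathcal F}+|\widehat\alpha|_{\mathcal F})\le3T.
$$

Thus $\|d(\widehat\alpha)\|\le10T/\sqrt n$ and $\|\widehat\alpha\|\le|\widehat\alpha|_{\mathcal F}\le T/\sqrt n$. By (4), the excess risk on $\mathcal E$ is at most $101T^2/n$. Since $(P,\mathcal E)$ is independent of $\boldsymbol\varepsilon$, we have $\mathbb E[\|P\boldsymbol\varepsilon\|^21_{\mathcal E}]\le K\sigma^2$.

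On every outcome, $\mathcal J(\widehat\alpha)\le\mathcal J(0)$ gives $\|\widehat\alpha\|\le\|\mathbf Y\|/\sqrt n$. The excess risk is therefore at most $2\|\beta\|^2+3\rho^2\|\mathbf Y\|^2/n$. By Cauchy–Schwarz and $\log\rho\le c_0n$, the contribution of $\mathcal E^c$ is at most

$$
C\rho^2(\|\beta\|^2+\sigma^2)e^{-n/64}\lesssim\sigma^2/n+\|\beta\|^2/\rho^2.
$$

As $\|\beta\|/\rho\le\|d(\alpha)\|+|\alpha|_{\mathcal F}$, this proves the inequality in (7).

For the equality, $\inf_\alpha(\|d(\alpha)\|+|\alpha|_{\mathcal F})$ is the gauge at $\beta$ of the convex hull of the unit ball and $\pm A^\top\mathcal F$. The support function of this hull at $v$ is $1\vee h(v)$. By duality, the gauge equals $\sup_v\langle\beta,v\rangle/(1\vee h(v))$. ∎

Proposition 5 rests on three lemmas. The first uses the classical Fock space identity for entire functions. Imaginary noise was used to cancel measurement error by Stefanski (1989).

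**Lemma 13 (Test statistic).** *Let $\mathcal S\subset\{\|a\|\le\rho\}$ be nonempty and $m\ge\log(e\rho)$. There is a smooth $1$-Lipschitz $F:\mathbb R^{2p}\to\mathbb R$ such that, for all $a\in\mathcal S$, all $\Sigma\preceq I_p$ and $\xi\sim N(0,\Sigma\oplus\Sigma)$,*

$$
\mathbb EF\big((2\sqrt m\,a,0)+\xi\big)-\mathbb EF(\xi)\ge\sqrt{m\Lambda_m(\mathcal S)/2}-12\sqrt m.
$$

*Proof.* Put $D=m\Lambda_m(\mathcal S)$. If $D\le8$, take $F=0$. Assume $D>8$.

By weak compactness and continuity, the infimum in (3) is attained by a probability measure $\nu$ on the closure of $\mathcal S$. Perturbing $\nu$ toward a point mass shows that $\int e^{m\langle a,a'\rangle}\nu(da')\ge e^D$ for all $a\in\mathcal S$. Hence the entire function

$$
f(z)=e^{-D/2}\int e^{\sqrt m\,z^\top a'}\,\nu(da'),\qquad z\in\mathbb C^p,
$$

satisfies $f(\sqrt m\,a)\ge e^{D/2}$ on $\mathcal S$. Define $\ell(x,x')=\log|f((x+ix')/2)|^2$.

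Let $g\sim N(0,I_{2p})$ be independent of $\xi$. Write $\xi+g=(\eta_1,\eta_2)$, $\zeta=(\eta_1+i\eta_2)/2$ and $\Gamma=(\Sigma+I)/2\preceq I$. For real vectors $u,u'$,

$$
\mathbb E\exp(\zeta^\top u+\bar\zeta^\top u')=\exp(u^\top\Gamma u'). \tag{13}
$$

*Pure noise.* Let $M_k=\int a^{\otimes k}\,d\nu$. By (13) and $\Gamma^{\otimes k}\preceq I$,

$$
\mathbb E|f(\zeta)|^2=e^{-D}\sum_{k\ge0}\frac{m^k}{k!}\langle M_k,\Gamma^{\otimes k}M_k\rangle
\le e^{-D}\sum_{k\ge0}\frac{m^k}{k!}\|M_k\|^2=1.
$$

Markov's inequality gives

$$
\mathbb P\{\ell(\xi+g)\ge D/2\}\le e^{-D/2}. \tag{14}
$$

*Signal.* Fix $a\in\mathcal S$ and put

$$
V=\ell\big((2\sqrt m\,a,0)+\xi+g\big)=\log|f(\sqrt m\,a+\zeta)|^2.
$$

By (13), $\mathbb Ee^V\le e^{3m\rho^2}$. Thus $\mathbb P(V>3m\rho^2+x)\le e^{-x}$, and so $(\mathbb EV_+^2)^{1/2}\le5m\rho^2$.

The vectors $\eta_1,\eta_2$ are i.i.d. centered Gaussian, so $e^{i\theta}\zeta$ has the law of $\zeta$, whatever $\Sigma$ is. For fixed $\zeta$, the function $z\mapsto\log|f(\sqrt m\,a+z\zeta)|$ is subharmonic on $\mathbb C$. Therefore

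$$
\mathbb EV=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\log|f(\sqrt m\,a+e^{i\theta}\zeta)|^2\,d\theta\ge\log f(\sqrt m\,a)^2\ge D.
$$

Cauchy–Schwarz gives $D\le D/2+5m\rho^2\,\mathbb P(V\ge D/2)^{1/2}$. Since $D>8$ and $m\ge\log(e\rho)$,

$$
\mathbb P(V\ge D/2)\ge\Big(\frac4{5m\rho^2}\Big)^2\ge e^{-6m}. \tag{15}
$$

Set $F(x)=\Phi^{-1}(\mathbb P\{\ell(x+g)\ge D/2\})$, which does not depend on $\Sigma$. Lemma 16, with (14) and (15), completes the proof. ∎

The next lemma uses the rotation argument of Maurey and Pisier (Pisier, 1986).

**Lemma 14 (Linearization).** *Let $F$ be smooth and $1$-Lipschitz. Let $y=\mu+\xi$ and $y'=\mu'+\xi'$, where $\xi,\xi'$ are i.i.d. centered Gaussian with covariance at most $I$. With probability at least $1-3e^{-t^2/2}$,*

$$
\langle L_F(y,y'),\mu\rangle\ge\mathbb EF(y)-\mathbb EF(y')-\|\mu'\|-4t.
$$

*Proof.* Put $y_\theta=y\sin\theta+y'\cos\theta$. Integrating the derivative of $F(y_\theta)$ gives

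$$
F(y)-F(y')\le\langle L_F(y,y'),\mu\rangle+\|\mu'\|+\Delta,
$$

where

$$
\Delta=\int_0^{\pi/2}\langle\nabla F(y_\theta),\xi\cos\theta-\xi'\sin\theta\rangle\,d\theta.
$$

For each $\theta$, the vector $\xi\cos\theta-\xi'\sin\theta$ has the law of $\xi$ and is independent of $y_\theta$. Jensen's inequality in $\theta$ gives $\mathbb Ee^{x\Delta}\le e^{\pi^2x^2/8}$ for all $x$. Hence $\mathbb P(\Delta>\pi t/2)\le e^{-t^2/2}$. Now apply (F1) to $F(y)$ and $F(y')$. ∎

**Lemma 15 (Covering).** *Let $\mathbf Z\in\mathbb R^{N\times K}$ be standard Gaussian, with $K\log(e\rho)\le c_0N$. Let $m$ and $\mathcal U$ be as in Section 3.2. With probability at least $1-3e^{-N/32}$, for every $b\in\mathbb R^K$ with $\|b\|\le2\sqrt m$ there is $u\in\mathcal U$ with $\|\mathbf Z^\top u-b\|\le\sqrt m/\rho$.*

*Proof.* Condition on $\mathbf Z$ in the event of (F2). Write $\mathbf Z=VT$, where $V$ has orthonormal columns and $T$ is square. The point $x=T^{-\top}b$ has norm at most $1/2$. It suffices to find $u$ with $\|V^\top u-x\|\le1/(16\rho)$.

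Cover the ball of radius $1/2$ by at most $(33\rho)^K\le e^N$ balls of radius $1/(32\rho)$ centered in it. It is enough that each contains some $V^\top u$.

For uniform $u$, the density of $V^\top u$ is proportional to $(1-\|x\|^2)^{(N-K-2)/2}$. On $\|x\|\le3/4$, it is at least $e^{-N}$ divided by the volume of the unit ball. Each small ball thus has probability at least $e^{-N}(32\rho)^{-K}\ge e^{-2N}$. The probability that one of them is missed is at most $\exp(N-e^N)\le e^{-N}$. ∎

**Proof of Proposition 5.** There are at most $M|\mathcal U|^4\le e^{17N}$ pairs $(l,u)$. Condition on $\mathcal U$ and on the four factor matrices, assuming the conclusion of Lemma 15 for each. For fixed $u$,

$$
x_j=Ab_j+\xi_j,\qquad b_j=\mathbf Z^{(j)\top}u_j,
$$

with $\xi_1,\dots,\xi_4$ i.i.d. $N(0,\Sigma_W)$. Apply Lemma 14 with $t=6\sqrt N=48\sqrt m$. Its conclusion holds for all $(l,u)$ with probability at least $1-3e^{-N}$.

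Suppose $Av\in\mathcal S_l$. Choose $u$ so that $b_1-2\sqrt m\,v$, $b_2$, $b_3$ and $b_4$ all have norm at most $\sqrt m/\rho$. Then $\mu=(Ab_1,Ab_2)$ is within $2\sqrt m$ of $(2\sqrt m\,Av,0)$, and $\mu'=(Ab_3,Ab_4)$ has norm at most $2\sqrt m$. Since $F_l$ is $1$-Lipschitz and $\|L_{F_l}\|\le1$, Lemmas 13 and 14 give

$$
2\sqrt m\,\langle w_{l,u},Av\rangle\ge\langle L_{F_l}(y,y'),\mu\rangle-2\sqrt m\ge\sqrt{m\Lambda_m(\mathcal S_l)/2}-C\sqrt m.\qquad∎
$$

### A.3 Proofs for Section 4

**Proof of Lemma 6.** The upper bound is the classical computation with the uniform prior. Put $x=t\lambda/s$, and let $H$ be the size of the overlap of two random supports. Convex functions of a hypergeometric variable have mean at most that under the corresponding binomial law (Hoeffding, 1963, Theorem 4). Thus

$$
\mathbb Ee^{t\langle a,a'\rangle}=\mathbb E(\cosh x)^H\le\{1+(s/p)(\cosh x-1)\}^s.
$$

It remains to note that $\cosh x-1\le(e^x-1)^2$.

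For the lower bound, let $f(z)=\sum_{\mathbf k}f_{\mathbf k}z^{\mathbf k}$ be entire with real coefficients, and put $\|f\|^2=\sum_{\mathbf k}\mathbf k!f_{\mathbf k}^2$. Cauchy–Schwarz over multi-indices gives

$$
\Big(\int f(\sqrt t\,a)\,d\nu\Big)^2\le\|f\|^2\iint e^{t\langle a,a'\rangle}\,d\nu\,d\nu.
$$

Take $f(z)=\prod_j\{1+\gamma(e^{z_j^2/4}-1)\}$ with $0\le\gamma\le1$. Since $\sum_{k\ge1}\binom{2k}k16^{-k}=2/\sqrt3-1<1/6$, we have $\log\|f\|^2\le p\gamma^2/6$.

The function $u\mapsto\log(1-\gamma+\gamma e^u)$ is convex, increasing and nonnegative on $[0,\infty)$. Jensen's inequality over the $s$ largest coordinates yields

$$
t\Lambda_t(\mathcal S)\ge2s\log\{1+\gamma(e^{x/4}-1)\}-p\gamma^2/6.
$$

Put $y=\sqrt{s/p}\,(e^{x/4}-1)$ and $\gamma=\sqrt{s/p}\,(y\wedge1)$. The right side becomes

$$
s\big[2\log\{1+y(y\wedge1)\}-(y\wedge1)^2/6\big]\ge\frac s2\log(1+y^2)=\frac t8\,\psi_{t/4}(s,\lambda).\qquad∎
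$$

**Proof of Corollary 7.** The class is hereditary. Both parts of Lemma 6 apply to $\mathcal S(b)$ for $b\le r$, and $\mathcal S(b)$ is empty for $b>r$. The class also contains $A=\sqrt\lambda\,(I_K,0)^\top$ with every $\|\beta\|\le r$. Apply Theorem 3. ∎

**Proof of Corollary 8.** The class is hereditary, and $A=\rho(I_K,0)^\top$ gives the variance term. Lemma 6 applies to $\mathcal S(b)$ with $\lambda=b^2/\tau\le\rho^2$. The quantity $\delta_t$ decreases in $t$, and changes by a constant factor when $t$ does. It is therefore enough to compare $\sup_\lambda\lambda/(1+\psi_t(s,\lambda))$ with $\delta_t$.

Put $y=\sqrt{s/p}\,(e^{t\lambda/s}-1)$, $y_0=\sqrt{t/s}$ and $g(y)=\log(1+y\sqrt{p/s})$. Then

$$
\frac\lambda{1+\psi_t(s,\lambda)}=\frac{g(y)}{y_0^2+\log(1+y^2)},\qquad
\delta_t=1+\frac{g(y_0)}{y_0^2}.
$$

For $y\le y_0$, the ratio is at most $\delta_t$. For $y_0<y\le1$, it is at most $2\delta_t$, since $g(y)\le yg(y_0)/y_0$ and $\log(1+y^2)\ge y^2/2$. For $y>y_1=1\vee y_0$, we have $g(y)\le g(y_1)+\log y$, so the ratio exceeds its value at $y_1$ by at most one.

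Conversely, $y=y_0$ gives a ratio of at least $(\delta_t-1)/2$, and $\lambda=1$ gives at least $1/3$. Both choices have $\lambda\le\rho^2$ when $t=6n$. ∎

**Proof of Corollary 9.** *Upper bound.* We may take $\rho=\sqrt p$. Let $m_k$ be the number of pure rows for factor $k$, and put $d_k=\sum_{j\in J}|A_{jk}|$. Then $\sum_kd_k\le s$. Cauchy–Schwarz in each row gives $\|A_Jx\|^2\le\sum_kd_kx_k^2$.

Let $T$ contain the nonzero rows of $A_J$ and $m_k'=\min(m_k,\lambda+\lceil d_k\rceil)$ pure rows for each $k$. Then $|T|\le4s$. Write $v=v'+v''$, where $v'$ is supported on $B=\{k:m_k'<m_k\}$ and $v''$ on its complement. We have

$$
\lambda\|v'\|^2+\|A_Jv'\|^2\le\sum_{k\in B}m_k'v_k^2
$$

and

$$
\lambda\|v''\|^2\le\|Av''\|^2\le\sum_{k\notin B}m_k'v_k^2+2\|A_Jv\|^2+2\|A_Jv'\|^2.
$$

Adding twice the first inequality to the second gives $\lambda\le2\|A_Tv\|^2$. Thus $\Theta_{\rm ER}(s,\lambda)\subset\Theta(4s,\lambda/2)$. Apply Corollary 7 and $\psi_t(4s,\lambda/2)\ge\frac12\psi_{t/8}(s,\lambda)$.

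*Lower bound.* Give each of factors $2,\dots,K$ exactly $\lambda$ pure rows. Give factor 1 two pure rows, and $s$ entries $\pm\sqrt{\lambda/s}$ placed arbitrarily among the remaining $p'\ge3p/4$ rows. Take $\beta=re_1$ and $\Sigma_W=I_p$.

The features of factors $2,\dots,K$ have a known law and are independent of everything else, so they can be discarded. By Lemma 6, the remaining one-factor class has detectable strength at most $2+\frac43\psi_t(s,\lambda)$. Apply both parts of Theorem 1. ∎

### A.4 Proof of Corollary 10 in Section 5

Put $t=n/400$ and $\eta=1/(\rho\sqrt p)$. For $\|a\|\le\rho$, obtain $\tilde a$ by rounding each $|a_j|$ down to $\{0,\eta,2\eta,4\eta,\dots\}$ and keeping its sign. Partition the ball into sets $\mathcal S_l$ according to the orbit of $\tilde a$. There are at most

$$
(p+1)^{1+\log_2(\rho^2\sqrt p)}\le e^{n/10}
$$

such sets.

The kernel $e^{t\langle a,a'\rangle}$ is positive semidefinite, so the double integral in (3) is convex in $\nu$. On an invariant set, it therefore suffices to consider invariant $\nu$. For these the integral equals $\mathbb E\prod_j\cosh(ta_ja_j')$, which rounding can only decrease. Thus $\Lambda_t(\mathcal S_l)\ge\Lambda_t(\mathcal O(\tilde a))$ for $a\in\mathcal S_l$.

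Next, $|a_ja_j'|\le4|\tilde a_j\tilde a_j'|+\eta(|a_j|+|a_j'|)$ and $\eta\|a\|_1\le1$. Hence

$$
\prod_j\cosh(ta_ja_j'/4)\le e^{t/2}\prod_j\cosh(t\tilde a_j\tilde a_j').
$$

It follows that $\Lambda_{t/4}(\mathcal O(a))\le2+4\Lambda_t(\mathcal S_l)$, and Theorem 2 gives the upper bound.

Under white noise, an invariant predictor has the same risk at every point of $\mathcal O(a)$. The converse is then Theorem 1(a). ∎

### A.5 Proof of Theorem 11 in Section 6

*Lower bound.* The variance term comes from Theorem 1(b). For the other term, take $\beta=re_1$ and $A\sim\nu$. Write $W_*=(W'+W'')/\sqrt2$ with $W',W''$ independent standard normal, and let $z=Z_*-Z_{*1}e_1$. Reveal $\mathbf Z$, $z$ and

$$
X'=\sqrt2\,Ae_1Z_{*1}+W',\qquad X''=\sqrt2\,Az+W''.
$$

These determine $X_*$. Conditionally on $(\mathbf Z,z)$, apply Lemma 12 with $a=\sqrt2\,Ae_1$ and $\mathcal D=(\mathbf X,\mathbf Y,X'')$.

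The responses carry no information on $A$. The observations $\mathbf X$, $X''$ and $a+W$ together equal $BA^\top$ plus white noise, where

$$
B^\top B=\mathbf Z^\top\mathbf Z+2zz^\top+2e_1e_1^\top.
$$

With probability at least $1/2$, this matrix is at most $7nI$. The observations can then be simulated from $\sqrt{7n}\,A+G$. By Jensen's inequality, $q\le2\,\mathbb E\|\mathbb E[Ae_1\mid\sqrt{7n}\,A+G]\|^2$. Optimize over $\nu$.

*Upper bound.* Reserve $K$ blocks of size $N=\lfloor n/(2K)\rfloor$. Put $m=N/64$ and $q=q_{2m}(\mathcal A)\ge q_{n/(128K)}(\mathcal A)$. If $q<2$, predict zero. Otherwise, let $\mathcal A_0\subset\mathcal A$ be a finite $1$-net in Frobenius norm.

Consider the observation $y=2\sqrt m\,A_0+G+G'$, with $G'$ an independent copy of $G$. For any prior on $\mathcal A_0$, let $w(y)$ be the posterior mean of $A_0e_1$ scaled to unit length, or zero if that mean vanishes. By Jensen's inequality, $\mathbb E\langle w,A_0e_1\rangle_+^2\ge q$. Hence

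$$
\langle w,A_0e_1\rangle\ge\sqrt{q/2} \tag{16}
$$

with probability at least $q/(2\rho^2)\ge\rho^{-2}$. By the minimax theorem, one randomized rule $w(y,\chi)$, with seed $\chi$, achieves (16) with probability at least $1/(2\rho^2)\ge e^{-6m}$ for every $A_0\in\mathcal A_0$.

Draw $\mathcal U$ as in Section 3.2, and draw $\lceil e^{12n}\rceil$ independent copies $(G_i',\chi_i)$. For $u\in\mathcal U^K$, let $x_u$ be the matrix with columns $\mathbf X^{(k)\top}u_k$. The dictionary

$$
\mathcal F=\{w(x_u+G_i',\chi_i)\}_{u,i}
$$

has at most $e^{15n}$ elements.

Condition on $\mathcal U$ and the factor matrices, assuming the conclusion of Lemma 15 for every block. Fix $v$. Choose an orthogonal $O$ with $Oe_1=v$, and $A_0\in\mathcal A_0$ with $\|AO-A_0\|_F\le1$. Choose $u$ with $\|\mathbf Z^{(k)\top}u_k-2\sqrt m\,Oe_k\|\le\sqrt m/\rho$ for all $k$. Then $x_u$ is standard Gaussian around a mean within $\sqrt{Km}+2\sqrt m$ of $2\sqrt m\,A_0$.

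Let $H(x)$ be the probability that $w(x+G',\chi)$ satisfies (16). Unless $H\equiv1$, Lemma 16 and (F1) show that, with probability at least $1-e^{-n}$,

$$
\Phi^{-1}(H(x_u))\ge-10\sqrt m-\sqrt{Km}-\sqrt{2n}\ge-3\sqrt n.
$$

In either case $H(x_u)\ge e^{-9n}/4$. Some index $i$ then achieves (16), except with probability $e^{-n}$.

Take a union bound over a $1/\rho$-net of the unit sphere, of size at most $(3\rho)^K$. We obtain $h(v)\ge\sqrt{q/2}-2$ for all $v$, except with probability

$$
3Ke^{-N/32}+2(3\rho)^Ke^{-n}\lesssim\rho^{-2}\le1/q.
$$

Apply Proposition 4 to the remaining observations, of which there are at least $n/2$. On the exceptional event, bound the supremum in (7) by $r^2$. ∎

## B Auxiliary lemmas

**(F1) Gaussian concentration.** If $F$ is $1$-Lipschitz and $\xi$ is Gaussian with covariance at most $I$, then $\mathbb P\{F(\xi)-\mathbb EF(\xi)>t\}\le e^{-t^2/2}$.

**(F2) Singular values** (Davidson and Szarek, 2001). If $K\le n/16$, the singular values of an $n\times K$ standard Gaussian matrix lie in $[\sqrt n/2,2\sqrt n]$ with probability at least $1-2e^{-n/32}$.

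**(F3) Gaussian channel identities** (Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009). Let $a$ be a bounded random vector and $y_t=\sqrt t\,a+N(0,I)$. Put $Q(t)=\mathbb E\|\mathbb E[a\mid y_t]\|^2$, and let $\mathcal K(t)$ be the Kullback–Leibler divergence of the law of $y_t$ from $N(0,I)$. Then

$$
\mathcal K'(t)=Q(t)/2,\qquad Q'(t)=\mathbb E\|\operatorname{Cov}(a\mid y_t)\|_F^2.
$$

**(F4) Van Trees inequality** (Gill and Levit, 1995). Consider a regular model with Fisher information $\mathcal I(z)$ and prior density $d^{-1}\cos^2(\pi z/(2d))$ on $[-d,d]$. Every estimator of $z$ has Bayes mean squared error at least $(\mathbb E\,\mathcal I+\pi^2/d^2)^{-1}$.

The Lipschitz property in the last lemma is due to Bakry and Ledoux (1996).

**Lemma 16.** *Let $\phi:\mathbb R^d\to[0,1]$ be measurable and $H(x)=\mathbb E\phi(x+g)$, with $g\sim N(0,I_d)$. Suppose $H$ is not identically $0$ or $1$. Then $F=\Phi^{-1}\circ H$ is smooth and $1$-Lipschitz. Moreover, for any Gaussian vector $y$ with covariance at most $I$:*

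*(a) if $\mathbb EH(y)\ge e^{-6m}$ and $m\ge1$, then $\mathbb EF(y)\ge-8\sqrt m$;*

*(b) if $\mathbb EH(y)\le e^{-D/2}$ and $D\ge8$, then $\mathbb EF(y)\le4-\sqrt{D/2}$.*

*Proof.* For a unit vector $u$, we have $\partial_uH(x)=\mathbb E[\phi(x+g)\langle g,u\rangle]$. Among $[0,1]$-valued functions with mean $H(x)$, this is largest for the indicator of a half-space. Hence $\|\nabla H\|\le\varphi(\Phi^{-1}(H))$, which is the Lipschitz claim.

Put $\mu=\mathbb EF(y)$. In case (a), (F1) gives

$$
e^{-6m}\le\Phi(\mu+4\sqrt m)+e^{-8m}.
$$

Thus $\Phi(\mu+4\sqrt m)\ge e^{-8m}$, and so $\mu+4\sqrt m\ge-4\sqrt m$.

In case (b), (F1) gives $\mathbb P\{F(y)\ge\mu-2\}\ge1/2$. Hence $\Phi(\mu-2)\le2e^{-D/2}<1/2$. Since $\Phi(-x)\ge e^{-x^2}/4$ for $x\ge0$, we conclude that

$$
2-\mu\ge\sqrt{D/2-\log8}\ge\sqrt{D/2}-2.\qquad∎
$$
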